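# A residual independence test for nonlinear causal effects with light-tailed treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Entner, Hoyer and Spirtes (2012) showed that, in linear non-Gaussian models, independent regression residuals certify an estimated causal effect. We extend this guarantee to nonparametric effects and arbitrary nonlinear hidden confounding. We assume that the treatment has an independent additive disturbance and that the confounding enters the outcome additively.

Suppose the treatment has a density and tails lighter than Poisson, and its disturbance is non-Gaussian. Under regularity conditions on the residual and on the error of the fitted curve, we prove that conditional independence of treatment and residual forces the fitted marginal effects to be the causal ones. The only possible exception is a bounded disturbance of a special kind combined with an error that exactly repeats a piece of itself. The result also covers the case in which the supposed outcome causes the treatment. Examples show that the exception occurs and that the conclusion fails for Poisson tails. All statements concern the population distribution.

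## 1 Introduction

A regression of an outcome $y$ on a treatment $x$ and covariates $z$ can be read causally if the covariates remove all confounding. Whether they do is usually decided from background knowledge. Entner et al. (2012, Theorem 1) showed that the data can decide it when all relations are linear, all disturbances are independent, and the covariates precede $x$, which precedes $y$. If the disturbance of $x$ is non-Gaussian and two regression residuals are independent, then the coefficient of $x$ is consistent. Their proof uses the Darmois–Skitovich theorem, which applies only to linear forms.

In practice one often fits a flexible curve and then checks its residuals. A flexible curve can absorb confounding that a straight line cannot, so it is not clear that passing the check means anything. Indeed, Section 5 gives a model in the class of Entner et al. for which a wrong curve has exactly independent residuals.

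We give conditions under which the check is valid. Theorem 1 allows a nonparametric effect that may vary with $z$, any number of dependent and nonlinear hidden confounders, and either causal order of $x$ and $y$. It uses no faithfulness assumption, instrument or proxy. Besides additivity and regularity conditions, its main requirement is a tail bound on the observed treatment, and this bound is sharp. No tail bound is needed if the disturbance has a uniform component.

Earlier work relaxes parts of the linear model.

- Schultheiss et al. (2022) and Tramontano et al. (2025) use higher moments, with linear effects. Tramontano et al. (2024) allow nonlinear confounding of linear effects, and take a Darmois–Skitovich property of the errors as a genericity assumption.
- The nonparametric rules of Entner et al. (2013), extended to cyclic models by Garcez Vicente et al. (2026), need faithfulness and a witness variable to certify a non-zero effect.
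- Hoyer et al. (2009) and Zhang and Hyvärinen (2009) identify the direction of an additive noise model with smooth densities and no hidden variables. Janzing et al. (2009) consider one hidden confounder and small noise.
- Closest in aim are Schultheiss and Bühlmann (2024), who derive residual independence as a testable consequence of correct causal specification, and Maeda and Shimizu (2021), who assume a faithfulness-type converse.

We know of no earlier proof of such a converse for nonparametric effects under unrestricted additive confounding.

## 2 Definitions and background

For a real random variable $v$ we write $M_v(\zeta)=E e^{\zeta v}$ for complex $\zeta$, and $\varphi_v(t)=Ee^{itv}$ for real $t$. We use the same notation for distributions. Constants count as Gaussian. A distribution is *finite* if it is carried by finitely many points, and *discrete* if it is carried by countably many.

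A function $d:\mathbb R\to\mathbb R$ *repeats* if, for some $\Delta>0$, the set

$$\{\xi:\ d(\xi+\Delta)=d(\xi),\ d'(\xi)\text{ exists and is non-zero}\}$$

has positive Lebesgue measure. Monotone functions do not repeat. Nor do real-analytic functions on $\mathbb R$ with limits at $\pm\infty$, since such a function would be periodic and hence constant.

Besides Hadamard's factorization theorem and the Borel–Carathéodory inequality, we use five standard facts.

**(F1) Area formula.** If $d$ is absolutely continuous on bounded intervals and $E$ is a Borel set, then $\int_E|d'|=\int \#(E\cap d^{-1}(v))\,dv$ (Leoni, 2009, Ch. 3).

**(F2) Minimum modulus.** Let $\Pi$ be an entire function of exponential type with $\Pi(0)=1$ and zeros $\zeta_n$. Outside the discs $|\zeta-\zeta_n|<|\zeta_n|^{-2}$ we have $\log|\Pi(\zeta)|\ge -C(1+|\zeta|^2)$ (Titchmarsh, 1939, Ch. 8).

**(F3) Phragmén–Lindelöf principle.** Let a function be harmonic on a closed horizontal strip and $O(e^{\epsilon|\zeta|})$ for every $\epsilon>0$. If it is non-negative on both boundary lines, it is non-negative on the strip.

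**(F4) Stratification.** The zero set of a real-analytic function on an open subset of $\mathbb R^k$ is a countable union of connected real-analytic submanifolds (Bierstone and Milman, 1988).

**(F5) Exponential sums.** If $\nu$ is a finite distribution, the zeros of $M_\nu$ lie in a vertical strip, because an extreme atom dominates when $|\mathrm{Re}\,\zeta|$ is large. By Jensen's formula, $O(r)$ of them have modulus at most $r$, counted with multiplicity.

## 3 Model, procedure and main result

Let $u$ collect all variables that are not affected by $x$, observed or hidden, including the disturbance of $y$. Its distribution is arbitrary. The covariate vector $z$, for the chosen set $\mathcal Z$, is part of $u$. The model is

$$x:=G+e_x,\qquad y:=f(x,z)+H,\tag{1}$$

where $G$ and $H$ are arbitrary measurable functions of $u$, and $e_x$ is independent of $u$. The effect of changing $x$ from $\xi_0$ to $\xi_1$ is $f(\xi_1,z)-f(\xi_0,z)$. The linear model of Entner et al. (2012) is a special case with $f(x,z)=\alpha x$.

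We call $\mathcal Z$ *admissible* if $x$ and $H$ are independent given $z$. The back-door criterion implies this (Pearl, 2009, Ch. 3).

---

**Algorithm 1 (Test of a fitted effect curve)**

1. Fit a function $m(x,z)$, for example the regression of $y$ on $x$ and $z$.
2. Form the residual $r_y=y-m(x,z)$.
3. Test whether $x$ and $r_y$ are independent given $z$.
4. If they are, report $\partial m/\partial x$ as the marginal causal effect.

---

We take $m$ to be the population limit of the fit and call $d=f-m$ the *bias*. Thus

$$r_y=d(x,z)+H.\tag{2}$$

The following conditions are understood conditionally on $z$, for almost every $z$.

- **(A1)** The treatment $x$ has a density, and $d(\cdot,z)$ is absolutely continuous on bounded intervals.
- **(A2)** Either $\varphi_{r_y}$ vanishes on no interval, or $Ee^{c|d(x,z)|}<\infty$ for all $c>0$.
- **(A3)** $E\exp\{c|x|\log(1+|x|)\}<\infty$ for all $c>0$.
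- **(A4)** $d(\xi,z)$ has limits, possibly infinite, as $\xi\to+\infty$ and as $\xi\to-\infty$.

Condition (A2) holds if the residual has some finite exponential moment. Under (A3) it also holds if $d$ grows at most linearly. Condition (A3) holds for every sub-Gaussian treatment. The requirements on $d$ in (A1) and (A4) hold, for instance, if $f$ and $m$ are continuous splines or ReLU networks. If $x$ is bounded and (A1) holds, then (A2)–(A4) are automatic, because $d$ may be taken constant on each side of the range of $x$.

**Theorem 1.** *In the model of Equation (1), Algorithm 1 has the following properties.*

*(a) Assume (A1)–(A4), that $e_x$ is non-Gaussian, and at least one of the following:*

1. *$e_x$ is unbounded;*
2. *there is no finite distribution $\nu$ such that $M_\nu$ vanishes at every complex zero of $M_{e_x}$;*
3. *for almost every $z$, the function $d(\cdot,z)$ does not repeat.*

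*If $x$ and $r_y$ are independent given $z$, then*

$$\frac{\partial d}{\partial x}(x,z)=0\quad\text{almost surely.}\tag{3}$$

*(b) Assume (A1) and (A2), and that there is no discrete distribution $\nu$ such that $\varphi_\nu$ vanishes at every real zero of $\varphi_{e_x}$. This holds if $e_x$ is the sum of a uniform variable and any independent variable. If $x$ and $r_y$ are independent given $z$, then (3) holds.*

*(c) Assume $E|y|<\infty$ and $m=E[y\mid x,z]$. If $x$ and $r_y$ are dependent given $z$, then $\mathcal Z$ is not admissible.*

Equation (3) says that the fitted and causal marginal effects agree. On any interval where the conditional density of $x$ is positive almost everywhere, it gives

$$m(\xi_1,z)-m(\xi_0,z)=f(\xi_1,z)-f(\xi_0,z).$$

For analytic curves, non-Gaussianity is exactly the right condition on $e_x$.

**Corollary 1.** *Fix the distribution of $e_x$, and let it satisfy the tail bound in (A3). Consider all models and fits with this disturbance that satisfy (A1)–(A4) and have $d(\cdot,z)$ real-analytic on $\mathbb R$. Independence of $x$ and $r_y$ given $z$ implies (3) throughout this class if and only if $e_x$ is non-Gaussian.*

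*Proof.* Point 3 of Theorem 1(a) holds, which gives sufficiency. If $e_x$ is Gaussian, take no covariates, $f=0$, $G$ standard normal, and $H$ equal to $G$ plus independent standard normal noise. The least squares line has non-zero slope and an independent residual. ∎

The theorem also guards against reverse causation.

**Corollary 2.** *Suppose instead that $x:=g(y,u)+e_x$, with $e_x$ independent of $(y,u)$. Let the assumptions of Theorem 1(a) or (b) hold with $d=-m$. If $x$ and $r_y$ are independent given $z$, then $\partial m/\partial x=0$ almost surely.*

*Proof.* Include $y$ in $u$, and put $f=0$ and $H=y$. ∎

Entner et al. test the marginal independence of $r_x=x-b^Tz$ and $r_y=y-ax-c^Tz$. In their model $r_x=e_x+G'$ and $r_y=(\alpha-a)r_x+H'$, with $G'$ and $H'$ functions of $u$. Their test is therefore Algorithm 1 with treatment $r_x$, no covariates and a linear bias.

## 4 Detailed proof of Theorem 1

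For parts (a) and (b) we condition on $z$. For almost every $z$, the disturbance keeps its distribution and remains independent of $(G,H)$, and the assumptions hold for the conditional distribution. We may therefore drop $z$ and assume that $x$ and $r_y$ are independent. We write $e=e_x$, and $\nu_v$ for the conditional distribution of $x$ given $d(x)=v$. "Almost every $v$" refers to the distribution of $d(x)$.

Under (A3), $M_x$ is entire. Since $M_x=M_eM_G$ on the real line, so are $M_e$ and $M_G$. For $r,c>0$ we have

$$r|x|\le c|x|\log(1+|x|)+re^{r/c}.$$

Jensen's inequality gives $M_G(\sigma)\ge e^{\sigma EG}$ for real $\sigma$. Together these yield

$$\log M_e(\sigma)\le C_\epsilon e^{\epsilon|\sigma|}\qquad\text{for all }\sigma\in\mathbb R,\ \epsilon>0.\tag{4}$$

### 4.1 The level sets of the bias

If $M_e(\zeta)=0$, then $e^{\zeta x}$ has conditional mean zero given $u$. This is the familiar obstruction to completeness of location families (Mattner, 1993; D'Haultfœuille, 2011). Independence of the residual transfers it to the level sets of $d$.

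**Lemma 1.** *Assume (A2). For almost every $v$, $\varphi_{\nu_v}$ vanishes at every real zero of $\varphi_e$. If (A3) also holds, then for almost every $v$, $M_{\nu_v}$ vanishes at every zero of $M_e$, to at least the same order.*

**Proof of Lemma 1.** By (2), $H=r_y-d(x)$. We compute $Ee^{\zeta x+itH}$ once from the independence of $x$ and $r_y$, and once from the independence of $e$ and $(G,H)$:

$$\varphi_{r_y}(t)\,E\,e^{\zeta x-itd(x)}=M_e(\zeta)\,E\,e^{\zeta G+itH}.\tag{5}$$

This holds for real $t$ and imaginary $\zeta$. Under (A3) it holds for all complex $\zeta$, and all factors are entire in $\zeta$.

Let $\zeta_0$ be a zero of $M_e$. For the first claim take $\zeta_0$ imaginary and $j=0$. For the second let $j\ge0$ be smaller than the order of $\zeta_0$. By (5), the continuous function

$$F(t)=E\big[x^je^{\zeta_0x}e^{-itd(x)}\big]$$

vanishes wherever $\varphi_{r_y}(t)\ne0$. Under the first alternative in (A2) these $t$ are dense. Under the second, $F$ is entire and vanishes near $0$. In both cases $F\equiv0$.

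Now $F$ is the Fourier transform of the finite complex measure $B\mapsto E[x^je^{\zeta_0x}1\{d(x)\in B\}]$. This measure is therefore zero, that is,

$$\int\xi^je^{\zeta_0\xi}\,\nu_v(d\xi)=0\quad\text{for almost every }v.$$

Under (A3) there are only countably many pairs $(\zeta_0,j)$. For the first claim, use a countable dense subset of the zeros of $\varphi_e$ and the continuity of $\varphi_{\nu_v}$. ∎

Let $E$ be the set on which $d'$ exists and is non-zero. By (A1), Equation (3) is equivalent to $P(x\in E)=0$.

**Lemma 2.** *Assume (A1) and $P(x\in E)>0$. With positive probability, $d(x)$ takes a value $v$ for which $\nu_v$ is discrete and carried by $E\cap d^{-1}(v)$. Under (A4), "discrete" may be replaced by "finite".*

**Proof of Lemma 2.** Apply (F1) to the complement of $E$ and to the intervals $[-k,k]$. This gives a Borel set $N$ of Lebesgue measure zero such that, for $v\notin N$, the level set $d^{-1}(v)$ lies in $E$ and has finitely many points in each bounded interval.

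Under (A4), add the finite limits of $d$ at $\pm\infty$ to $N$. The remaining level sets are then bounded, hence finite.

By (F1) again, $E\cap d^{-1}(N)$ has Lebesgue measure zero. Since $x$ has a density, $P(d(x)\notin N)\ge P(x\in E)>0$. Finally, $\nu_v$ is carried by $d^{-1}(v)$ for almost every $v$. ∎

### 4.2 Disturbances whose zeros are zeros of a finite distribution

The next lemma extends the theorem of Marcinkiewicz (1939) and its sharp form for zero-free functions, due to Ostrovskii (see Linnik and Ostrovskii, 1977). The reflection argument in its proof is adapted from Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021).

**Lemma 3.** *Let $e$ be non-Gaussian and satisfy (4). Suppose that the zeros of $M_e$, with multiplicity, are among those of $M_\nu$ for some finite distribution $\nu$. Then $M_e$ has at least one zero. Moreover, either $e$ is bounded, or $|\varphi_e(t)|\le Ce^{-ct^2}$ for some $C,c>0$.*

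**Proof of Lemma 3.** The zeros of $M_e$ are non-real and come in conjugate pairs. Let $\zeta_n$ be those in the upper half-plane, and put

$$\Pi(\zeta)=\prod_n\Big(1-\frac{\zeta}{\zeta_n}\Big)\Big(1-\frac{\zeta}{\bar\zeta_n}\Big).$$

By (F5), $\mathrm{Re}\,\zeta_n$ is bounded, so the $n$th factor has modulus at most $(1+C|\zeta|/|\zeta_n|^2)(1+|\zeta|^2/|\zeta_n|^2)$. The counting bound in (F5) then gives $|\Pi(\zeta)|\le e^{C|\zeta|}$. Write $M_e=\Pi e^{\psi}$, with $\psi$ entire, real on the real axis, and $\psi(0)=0$. We show that $\psi$ has degree at most two.

*Preliminary bounds.* The discs in (F2) lie in a vertical strip, and their radii have a finite sum. Hence the circles $|\zeta|=r$ and the horizontal lines that meet a disc correspond to parameter sets of finite measure.

On the other circles, (4), (F2) and $|M_e(\zeta)|\le M_e(\mathrm{Re}\,\zeta)$ bound $\mathrm{Re}\,\psi$ from above. By the Borel–Carathéodory inequality, $\psi$ and $\psi'$ are $O(e^{\epsilon|\zeta|})$ for every $\epsilon>0$. So (F3) applies to the functions below.

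Write $\zeta=\sigma+i\tau$ and $U(\sigma,\tau)=\mathrm{Re}\,\psi(\zeta)$. From $|M_e(\zeta)|\le M_e(\sigma)$ and the two bounds on $\Pi$ we obtain, outside the discs,

$$U(\sigma,\tau)\le U(\sigma,0)+C(1+\sigma^2+\tau^2).\tag{6}$$

*Reflection.* Call $b\ge1$ good if the line $\tau=2b$ meets no disc. For good $b$, (6) gives $U(\sigma,0)-U(\sigma,2b)\ge-C_1(\sigma^2+b^2)$, with $C_1$ independent of $b$. The function

$$w=U(\sigma,\tau)-U(\sigma,2b-\tau)+C_1\,\frac{b-\tau}{b}\Big(\sigma^2-\frac{(b-\tau)^2}{3}+2b^2\Big)$$

is harmonic, non-negative on $\tau=0$, and zero on $\tau=b$. By (F3) it is non-negative between these lines. Thus $\partial_\tau w(\sigma,b)\le0$, which gives

$$U_\tau(\sigma,b)\le C_1(\sigma^2+2b^2).$$

By symmetry, $U_\tau(\sigma,0)=0$. So the harmonic function $U_\tau-C_1(\sigma^2-\tau^2)$ is at most $3C_1b^2$ on both lines, and by (F3) also between them. Every $\tau\ge0$ has a good $b>\tau$ within a fixed distance. Consequently,

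$$U_\tau\le C_2(1+|\zeta|^2)\quad\text{in the upper half-plane.}$$

*The coefficients.* Write $\psi'(\zeta)=\sum a_k\zeta^k$ with real $a_k$. At $\zeta=re^{i\theta}$, $0\le\theta\le\pi$, the function

$$D(\theta)=C_2(1+r^2)-U_\tau=C_2(1+r^2)+\sum_ka_kr^k\sin k\theta$$

is non-negative. Since $|\sin k\theta|\le k\sin\theta$ on $[0,\pi]$,

$$\Big|\int_0^\pi D(\theta)\sin k\theta\,d\theta\Big|\le k\int_0^\pi D(\theta)\sin\theta\,d\theta=O(r^2).$$

The left integral is $\frac\pi2a_kr^k+O(r^2)$, so $a_k=0$ for $k\ge3$. Hence $\psi=\psi_1\zeta+\psi_2\zeta^2+\psi_3\zeta^3$, and

$$U(\sigma,\tau)-U(\sigma,0)=-\psi_2\tau^2-3\psi_3\sigma\tau^2.$$

Taking $\tau=|\sigma|\to\infty$ in (6), with both signs of $\sigma$, shows that $\psi_3=0$.

We now have $M_e=\Pi\exp(\psi_1\zeta+\psi_2\zeta^2)$. If there were no zeros, $e$ would be Gaussian. If $\psi_2\le0$, then $M_e(\sigma)\le e^{C|\sigma|}$ on the real line, so $e$ is bounded. If $\psi_2>0$, then $|\varphi_e(t)|\le e^{C|t|-\psi_2t^2}$. ∎

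For bounded disturbances we need a rigidity property of the atoms.

**Lemma 4.** *Let $e$ be bounded and non-constant. There is a countable set $\mathcal D\subset(0,\infty)$ with the following property: every finite distribution $\nu$ such that $M_\nu$ vanishes at all zeros of $M_e$ has two atoms whose distance is in $\mathcal D$.*

**Proof of Lemma 4.** The function $M_e$ has exponential type and infinitely many zeros. Otherwise Hadamard's theorem would make it a polynomial times $e^{c\zeta}$ with $c$ real, and boundedness on the imaginary axis would make $e$ constant.

List the distinct zeros as $\zeta_1,\zeta_2,\dots$. We may assume that some $\nu$ as in the statement exists. By (F5), $\mathrm{Re}\,\zeta_n$ is then bounded and $|\mathrm{Im}\,\zeta_n|\to\infty$.

Let $V_k$ be the set of points $\xi_1<\dots<\xi_k$ for which the $k$ columns of the infinite matrix $(e^{\zeta_n\xi_j})_{n,j}$ are linearly dependent. The atoms of each $\nu$ in the statement form a point of some $V_k$, and $V_1$ is empty. The set $V_k$ is the zero set of the real-analytic Gram determinant

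$$\det\Big(\sum_ne^{-|\zeta_n|^2}e^{\bar\zeta_n\xi_j+\zeta_n\xi_l}\Big)_{j,l\le k}.$$

By (F4), it suffices to show that on each connected analytic submanifold contained in $V_k$, some difference $\xi_j-\xi_l$ with $j\ne l$ is constant. The absolute values of these constants then form $\mathcal D$.

Suppose no difference is constant. Each then has non-zero differential on a dense open subset of the submanifold. So the submanifold contains a smooth arc $\xi(s)$ along which the velocities $\xi_j'(s)$ are pairwise distinct at every $s$.

We show by induction on $l\le k$ that some $l\times l$ minor of the first $l$ columns is not identically zero on this arc. For $l=k$ this contradicts $\xi(s)\in V_k$.

The case $l=1$ is clear. Given $l-1$ suitable rows, append row $n$ and expand along it. The new minor is

$$\sum_{j\le l}c_j(s)e^{\zeta_n\xi_j(s)},$$

where the $c_j$ are smooth, do not depend on $n$, and $c_l\not\equiv0$. Suppose it vanishes for all $n$ and $s$. Choose a smooth compactly supported $\chi\ge0$ with $\int\chi|c_l|^2>0$. Multiplying by $\chi\bar c_le^{-\zeta_n\xi_l}$ and integrating gives

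$$\int\chi|c_l|^2\,ds=-\sum_{j<l}\int\chi\,\bar c_l\,c_j\,e^{\zeta_n(\xi_j-\xi_l)}\,ds.$$

Since $\xi_j'-\xi_l'$ does not vanish and $\mathrm{Re}\,\zeta_n$ is bounded, integration by parts shows that the right side is $O(1/|\zeta_n|)$. Letting $n\to\infty$ gives a contradiction. ∎

### 4.3 Proofs of the three statements

**Proof of Theorem 1(a).** We show that if $P(x\in E)>0$, then all three points fail.

By Lemmas 1 and 2, there is a set $B$ with $P(d(x)\in B)>0$ such that, for $v\in B$:

- $\nu_v$ is finite and carried by $E\cap d^{-1}(v)$;
- $M_{\nu_v}$ vanishes at the zeros of $M_e$, with multiplicity.

So point 2 fails, and Lemma 3 applies.

*Point 1 fails.* Suppose that $e$ is unbounded. By Lemma 3, $|\varphi_e(\omega)|\le Ce^{-c\omega^2}$. Choose $t_0>0$ such that $\varphi_{r_y}$ has no zero in $[-t_0,t_0]$. For $|t|\le t_0$, Equation (5) gives

$$\big|Ee^{i\omega x-itd(x)}\big|\le Ce^{-c\omega^2}/|\varphi_{r_y}(t)|.$$

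Let $p$ be the density of $x$. By Fourier inversion, $e^{-itd}p$ agrees almost everywhere with an entire function $p_t$ of order at most two. Since $d$ is continuous, $p_t=e^{-itd}p_0$ on the whole real line. Hence, as meromorphic functions,

$$p_{t_0}/p_0=(p_{t_0/n}/p_0)^n\qquad\text{for every }n\ge1.$$

The order of any zero or pole of $p_{t_0}/p_0$ is therefore divisible by every $n$, so there are none. By Hadamard's theorem, $p_{t_0}/p_0=e^Q$ for a polynomial $Q$ of degree at most two. Continuity now shows that $d$ is a polynomial of degree at most two. It is not constant, because $E$ is non-empty.

Let $\zeta_0$ be a zero of $M_e$, which exists by Lemma 3.

- If $d$ is linear, each $\nu_v$ is a point mass, and $M_{\nu_v}(\zeta_0)\neq0$. This contradicts Lemma 1.
- If $d$ is quadratic with vertex $\xi_*$, then $\nu_v$ is carried by two points $\xi_*\pm\delta$. The equation $M_{\nu_v}(\zeta_0)=0$ requires $2\delta\,\mathrm{Im}\,\zeta_0\in\pi+2\pi\mathbb Z$. By Lemma 1, $|x-\xi_*|$ then lies almost surely in a countable set. This is impossible because $x$ has a density.

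Thus $e$ is bounded.

*Point 3 fails.* Take $\mathcal D$ from Lemma 4, and put

$$T=\bigcup_{\Delta\in\mathcal D}\{\xi\in E:\ d(\xi+\Delta)=d(\xi)\}.$$

For $v\in B$, the distribution $\nu_v$ has two atoms in $E\cap d^{-1}(v)$ whose distance is in $\mathcal D$. The smaller one lies in $T$, so $\nu_v(T)>0$. Integrating over $v$ gives $P(x\in T)>0$. Since $x$ has a density and $\mathcal D$ is countable, one set in the union has positive Lebesgue measure. Thus $d$ repeats. ∎

**Proof of Theorem 1(b).** If $P(x\in E)>0$, Lemmas 1 and 2 give a discrete $\nu_v$ whose characteristic function vanishes at every real zero of $\varphi_e$. This contradicts the assumption.

If $e$ has a component that is uniform on an interval of length $L$, then $\varphi_e(2\pi k/L)=0$ for all integers $k\ne0$. A distribution whose characteristic function has these zeros is uniform modulo $L$, so it is not discrete. ∎

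**Proof of Theorem 1(c).** If $\mathcal Z$ is admissible, then $m(x,z)=f(x,z)+E[H\mid z]$. Hence $r_y=H-E[H\mid z]$, which is independent of $x$ given $z$. ∎

## 5 An example of a linear model for which a nonlinear fit is wrongly accepted

We show that (A3) cannot be dropped, even within the model class of Entner et al. (2012). This and the following examples have no covariates.

Let $\Gamma_1,\Gamma_2$ be standard exponential and $e_y$ standard normal, all independent. Put $e_x=\log\Gamma_1$, let the hidden variable be $u_1=\log\Gamma_2$, and set

$$x:=-u_1+e_x,\qquad y:=\alpha x+u_1+e_y.$$

Then

$$y-\alpha x+\log(1+e^x)=\log(\Gamma_1+\Gamma_2)+e_y.$$

The sum $\Gamma_1+\Gamma_2$ is independent of the ratio $\Gamma_1/\Gamma_2=e^x$ (Lukacs, 1955). So the regression function is $m(x)=\alpha x-\log(1+e^x)$ plus a constant, and its residual is independent of $x$. Its slope is wrong everywhere.

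Here $e_x$ is non-Gaussian and unbounded, and the bias is analytic and monotone. Conditions (A1), (A2) and (A4) hold, but $x$ has exponential tails. The example is closely related to the non-identifiable cases of Zhang and Hyvärinen (2009).

## 6 An example with Poisson tails for which the procedure fails

We now show that "for all $c$" in (A3) cannot be weakened to "for some $c$".

Let $e_x$ and $N$ be Poisson with mean one and $V$ uniform on $[0,1]$, all independent, and put $G=N+V$. Let $d(\xi)=\xi(1-\xi)$ on $[0,1]$ and $d=0$ elsewhere, and let $\rho(\eta)=e^{-|\eta|}/2$. Given $(N,V)$, draw $H$ independently of $e_x$ from the density

$$\begin{cases}\rho(\eta+d(V))&\text{if }N\text{ is even},\\ 2\rho(\eta)-\rho(\eta+d(V))&\text{if }N\text{ is odd}.\end{cases}$$

The second expression is positive because $0\le d\le1/4<\log2$. Take $f=0$, so that $y=H$.

The treatment determines $V$ and $K=N+e_x$.

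- If $K=0$, then $N=0$ and $x=V$, so $H$ has conditional density $\rho(\eta+d(x))$.
- If $K\ge1$, then $N$ is conditionally binomial with parameters $K$ and $1/2$, and is even with probability $1/2$. So $H$ has conditional density $\rho(\eta)$, which equals $\rho(\eta+d(x))$ because $d(x)=0$.

Thus $m=-d$ is the regression function, and $r_y=y+d(x)$ is independent of $x$. The test accepts a non-constant curve although $x$ has no effect on $y$.

Conditions (A1), (A2) and (A4) hold, as do points 1 and 3 of Theorem 1(a). The expectation in (A3) is finite for every $c<1$.

## 7 Two examples in which the bias repeats

### 7.1 A bounded disturbance with a continuous density

This example shows that points 1–3 of Theorem 1(a) cannot all be omitted.

Let $e_x$ have density $q(\xi)=\frac\pi2\cos\pi\xi$ on $[-\frac12,\frac12]$. As distributions, $q+q''/\pi^2=\frac12(\delta_{-1/2}+\delta_{1/2})$. So, for smooth compactly supported $k$,

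$$q*(k+k''/\pi^2)=\tfrac12\big[k(\cdot-\tfrac12)+k(\cdot+\tfrac12)\big].\tag{7}$$

Let $G$ be uniform on $[-2,2]$. The density $p$ of $x$ equals $1/4$ on $[-\frac32,\frac32]$. Take a non-zero smooth function $\beta$ supported in $[-\frac14,\frac14]$, let $\rho$ be the logistic density, and put

$$d(\xi)=\epsilon\beta(\xi-\tfrac12)+\epsilon\beta(\xi+\tfrac12),\qquad k(s,\eta)=\rho(\eta+\epsilon\beta(s))-\rho(\eta).$$

Given $G=s$, let $H$ have density

$$\rho(\eta)+2\big(k+\partial_s^2k/\pi^2\big)(s,\eta).$$

This integrates to one. It is positive for small $\epsilon>0$, because $|\rho'|$ and $|\rho''|$ are at most $\rho$. By (7), the joint density of $(x,H)$ is

$$p(\xi)\rho(\eta)+\tfrac14\big[k(\xi-\tfrac12,\eta)+k(\xi+\tfrac12,\eta)\big]=p(\xi)\,\rho(\eta+d(\xi)).$$

With $f=0$ and $m=-d$, the residual is independent of $x$ and (A1)–(A4) hold, yet (3) fails.

### 7.2 An unbounded lattice disturbance

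This example shows that (A4) is needed under point 1.

Let $e_x$ be integer-valued with $P(e_x=k)\propto e^{-k^2}$. Let $G$ be uniform on $[0,1]$ and $R$ standard normal, all independent. Take $f=0$ and $H=R-\sin2\pi G$. Then $y=R-\sin2\pi x$, so the wrong curve $m(x)=-\sin2\pi x$ has the independent residual $R$. Conditions (A1)–(A3) hold.

## 8 Scope of the result

Theorem 1 does not replace the theorem of Entner et al. (2012) for linear fits. Their result needs neither a density nor (A3), and it has a version under faithfulness for which we give no analogue. Sections 5 and 6 show that the tail condition cannot be avoided in Theorem 1(a).

We have not shown that (A2) is necessary, or that every bounded disturbance violating point 2 admits a counterexample. Equation (1) excludes modification of the effect by hidden variables. Finally, the theorem says what exact conditional independence certifies. Testing it from a finite sample with continuous covariates requires further regularity (Shah and Peters, 2020).
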